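\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\GEWA}{G_T^{(\mathrm{EWA})}}

\begin{document}

\title{Uniswap Liquidity Provision: A Short Proof of the Adaptive Reward Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Adaptive Reward Bound}
\institute{}

\maketitle

\begin{abstract}
A liquidity provider on Uniswap v3 must repeatedly choose a price interval for its funds. Bar-On and Mansour gave a lower bound on the reward of an exponential weights strategy for this task, under adversarial prices and a sufficient trading volume. We give a short, self-contained proof based on a symmetry between the two tokens and a telescoping product. The proof needs no bound on the range of the rewards, drops the upper bound on the volume, and halves the regret term. It also settles a rounding issue. The original argument treats $4P$ as a positive integer, where $P$ is the average price change in ticks. We prove the bound for every real $P\geq 0.0875$, show that it can fail whenever $0<P\leq 0.0874$, and give a corrected bound that holds for all $P$.
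\end{abstract}


\section{Introduction}
An Automated Market Maker lets traders exchange two tokens against a pool of funds, and pays trading fees to the \textit{liquidity providers} who own those funds. On Uniswap v3 \cite{adams}, each provider commits its funds to a price interval. A narrow interval earns a larger share of the fees, but earns none once the price escapes it.

Bar-On and Mansour \cite{BM} proposed to learn the width of the interval with the Exponential Weights Algorithm (EWA). Let $d$ be the interval size of the pool, $\gamma$ its fee tier, $u_t$ the relative trading volume at step $t$, and $\rho_t$ the logarithmic price change. Let $P$ be the average of $|\rho_t|$ over $T$ steps. Their main result \cite[Theorem 2]{BM} runs EWA on $N=\lfloor\log_d 32\rfloor$ widths with learning rate $\eta=\sqrt{\ln N/(128T)}$. It states that if $d^{|\rho_t|}\leq 2$ and $\frac{10}{\gamma}P^2\ln^2 d\leq u_t\leq\frac{2}{\gamma}$ for all $t$, then the total reward satisfies
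\begin{equation}\label{eq:original}
\GEWA\geq\frac34 TP\ln d-23\sqrt{T\ln\log_d 32}.
\end{equation}

Their proof locates the critical points of an auxiliary function in order to bound it from both sides. It then bounds the range of the rewards by a case analysis, and passes that range to a quoted regret theorem for bounded rewards.

We give a proof that needs none of these steps. First, a symmetry turns a price drop into a price rise, and a price rise never lowers the value of a position. Second, the reward of EWA is the logarithm of an average. If we keep it in this form, the regret bound telescopes, however large the rewards are. For the same algorithm and parameters, and without assuming $u_t\leq\frac2\gamma$, we obtain
\begin{equation}\label{eq:new}
\GEWA\geq\min\left\{\frac34,\;20P-1\right\}TP\ln d-\sqrt{128\,T\ln N}.
\end{equation}
This implies (\ref{eq:original}) for all $P\geq\frac{7}{80}=0.0875$, and for $P=0$.

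The minimum in (\ref{eq:new}) reflects a necessary correction. The proof in \cite{BM} compares EWA to the width $4P$, which is available only when $4P$ is a positive integer. Every such case has $P\geq\frac14$ and is covered here. With no condition on $P$, the statement is false: for $d=1.0001$ we give a counterexample for every $0<P\leq 0.0874$.

\subsection{Related Work}
The closest work is \cite{BM}, which contains the only earlier proof we know of. We take from it the model, the algorithm, and the plan of comparing to a width near $4P$ using Markov's inequality. Our Lemma \ref{lem:step} is a single-step form of its Lemma 2, with a different proof. The principle behind that proof is known: Angeris et al. \cite{angeris} showed that the value of a constant function market maker is nondecreasing and homogeneous in the prices.

On the learning side, Lemma \ref{lem:regret} is the classical argument for exp-concave losses, due to Vovk \cite{vovk} and to Kivinen and Warmuth \cite{kivinen}; see also \cite[Chapter 3]{CBL}. Cover \cite{cover} used the same telescoping of wealth for portfolio selection. We claim no novelty for this lemma, and include its proof for completeness.

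Other approaches to choosing the interval include the stochastic models of Fan et al. \cite{fan} and Cartea et al. \cite{cartea}. More recently, Chionas et al. \cite{chionas} studied the problem with reinforcement learning.

\subsection{Outline}
Section \ref{sec:model} recalls the model. The whole proof is in Section \ref{sec:static}, on static strategies, and Section \ref{sec:adaptive}, on the adaptive strategy. Section \ref{sec:small} gives the counterexamples, which the proof does not use. Section \ref{sec:conclusions} concludes.


\section{Online Learning Model}\label{sec:model}
We work in the model of \cite{BM}. A pool of tokens A and B has interval size $d\in[1.0001,2)$ and fee tier $\gamma\in(0,1)$. Wealth is measured in token B, and $p_t$ is the price of token A at step $t=1,\dots,T$. To invest with \textit{concentration controller} $n\in\{1,2,\dots\}$ is to split the funds equally by value between the tokens and provide them in the range $[p_td^{-n},p_td^{n}]$. The price then moves to $p_{t+1}=p_td^{\rho_t}$. The \textit{relative trading volume} $u_t\geq0$ is the volume of the step divided by the value of the pool's active virtual reserves.

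\subsection{Assumptions}
As in \cite{BM}, the pool's active liquidity is fixed within a step, and re-investing is free. A position collects its full share of the fees if $|\rho_t|\leq n$, and nothing otherwise. No distribution is assumed on the real numbers $\rho_t,u_t$.

\subsection{Reward Function}
One unit of wealth invested with controller $n$ ends the step as a position worth $V_n(\rho_t)$ together with fees $F_t(n)$, where
\[
V_n(\rho)\triangleq\begin{cases}
\frac{1+d^{n/2}}{2} & \rho>n\\[3pt]
d^{\rho}\,\frac{1+d^{n/2}}{2} & \rho<-n\\[3pt]
\frac{2d^{\rho/2}-d^{-n/2}(1+d^{\rho})}{2(1-d^{-n/2})} & |\rho|\leq n
\end{cases},
\qquad
F_t(n)\triangleq\begin{cases}
0 & |\rho_t|>n\\[3pt]
\frac{\gamma u_t}{1-d^{-n/2}} & |\rho_t|\leq n
\end{cases}.
\]
The reward is $r_t(n)\triangleq\ln\left(V_n(\rho_t)+F_t(n)\right)$, which is the reward function of \cite[Eq.~3]{BM}. The formula for $V_n$ has a symmetry, corresponding to exchanging the two tokens:
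\begin{equation}\label{eq:symmetry}
V_n(\rho)=d^{\rho}\,V_n(-\rho).
\end{equation}


\section{Static Strategies}\label{sec:static}
The $n$-static strategy uses the controller $n$ throughout. Its reward after $t$ steps is $G_t(n)\triangleq\sum_{\tau=1}^{t}r_\tau(n)$. We denote
\[
P\triangleq\frac1T\sum_{t=1}^T|\rho_t|,\qquad \lambda\triangleq P\ln d,\qquad z_t(n)\triangleq r_t(n)+|\rho_t|\ln d,
\]
so that $G_T(n)=\sum_{t=1}^T z_t(n)-T\lambda$. We begin with a single step.

\begin{lemma}\label{lem:step}
If $|\rho_t|\leq n$, then $z_t(n)\geq\ln(1+F_t(n))$. Otherwise, $z_t(n)\geq\frac n4\ln d$.
\end{lemma}

\begin{proof}
For $0\leq\rho\leq n$, the value $V_n(\rho)$ is a concave quadratic in $s=d^{\rho/2}\in[1,d^{n/2}]$ with its vertex at $s=d^{n/2}$. Hence $V_n(\rho)\geq V_n(0)=1$. For $\rho>n$, the AM-GM inequality gives $V_n(\rho)\geq d^{n/4}$. Both claims follow, since by (\ref{eq:symmetry}),
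\[ e^{z_t(n)}=d^{|\rho_t|}\left(V_n(\rho_t)+F_t(n)\right)\geq V_n(|\rho_t|)+F_t(n). \]
\qed\end{proof}

To estimate the fees we use two standard inequalities:
\begin{equation}\label{eq:elementary}
\frac{1}{1-e^{-x}}\geq\frac1x+\frac12\quad(x>0),\qquad\quad e^y\leq1+y+y^2\quad\left(0\leq y\leq\tfrac32\right).
\end{equation}
The first is a rearrangement of $\tanh\frac x2\leq\frac x2$. The second holds since $\sum_{k\geq2}\frac{y^k}{k!}\leq\frac{y^2}{2}\sum_{j\geq0}(\frac y3)^j\leq y^2$.

\begin{theorem}\label{thm:static}
Suppose $d^P\leq2$ and $u_t\geq\frac{10}{\gamma}P^2\ln^2d$ for all $t$. Then the controller $n=\lfloor4P\rfloor+1$ satisfies
\[ G_T(n)\geq\min\left\{\frac34,\;20P-1\right\}TP\ln d. \]
\end{theorem}

\begin{proof}
Let $c=\min\{2,20P\}$. Either $n=1$, or $P\geq\frac14$ and $n\leq8P$, so in both cases $c\leq20P/n$. Also $c\lambda\leq2\ln2<\frac32$. Thus, when $|\rho_t|\leq n$, (\ref{eq:elementary}) gives
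\[
F_t(n)\geq10\lambda^2\left(\frac{2}{n\ln d}+\frac12\right)=\frac{20P}{n}\lambda+5\lambda^2\geq c\lambda+(c\lambda)^2\geq e^{c\lambda}-1.
\]
By Lemma \ref{lem:step}, we get $z_t(n)\geq c\lambda$ when $|\rho_t|\leq n$, and $z_t(n)\geq\frac n4\ln d$ otherwise.

If $P>\frac1{10}$, these two bounds are at least $2\lambda$ and $\lambda$, respectively. Since $n>4P$, Markov's inequality shows that at most a quarter of the steps have $|\rho_t|>n$. Hence $G_T(n)\geq\left(\frac34\cdot2+\frac14-1\right)T\lambda=\frac34T\lambda$.

If $P\leq\frac1{10}$, then $c\lambda=20P^2\ln d\leq\frac14\ln d$, so every step has $z_t(n)\geq c\lambda$. Hence $G_T(n)\geq(20P-1)T\lambda$.
\qed\end{proof}


\section{Adaptive Strategy}\label{sec:adaptive}
The controller in Theorem \ref{thm:static} depends on $P$, which is known only in hindsight. Algorithm \ref{alg:EWA} therefore spreads the funds over $N$ controllers. Its total reward is the logarithmic growth of its wealth:
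\[ \GEWA\triangleq\sum_{t=1}^T\ln\left(\sum_{n=1}^N w_t(n)e^{r_t(n)}\right). \]

\begin{algorithm}
\caption{Exponential Weights Adaptive Strategy \cite{BM}}\label{alg:EWA}
\begin{algorithmic}[1]
\Require $N\in\mathbb{N}$, $\eta>0$.
\For{$t=1,\dots,T$}
\State Set $w_t(n)\leftarrow e^{\eta G_{t-1}(n)}\big/\sum_{\mu=1}^Ne^{\eta G_{t-1}(\mu)}$ for $1\leq n\leq N$, where $G_0(n)=0$.
\State Invest a fraction $w_t(n)$ of the funds with each controller $n$, and observe $r_t$.
\EndFor
\end{algorithmic}
\end{algorithm}

The following regret bound holds for arbitrary real rewards.

\begin{lemma}\label{lem:regret}
If $0<\eta\leq1$, then $\GEWA\geq G_T(n)-\frac{\ln N}{\eta}$ for all $1\leq n\leq N$.
\end{lemma}

\begin{proof}
Let $W_t=\sum_{\mu=1}^Ne^{\eta G_t(\mu)}$. Since $x\mapsto x^\eta$ is concave,
\[
\frac{W_t}{W_{t-1}}=\sum_{\mu=1}^Nw_t(\mu)e^{\eta r_t(\mu)}\leq\left(\sum_{\mu=1}^Nw_t(\mu)e^{r_t(\mu)}\right)^{\eta}.
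\]
Multiplying over $t$ and using $W_0=N$, we get $e^{\eta G_T(n)}\leq W_T\leq Ne^{\eta\GEWA}$.
\qed\end{proof}

The main result now follows.

\begin{theorem}\label{thm:main}
Let $N=\lfloor\log_d32\rfloor$ and $\eta=\sqrt{\frac{\ln N}{128T}}$. Suppose $d^{|\rho_t|}\leq2$ and $u_t\geq\frac{10}{\gamma}P^2\ln^2d$ for all $t$. Then
\[ \GEWA\geq\min\left\{\frac34,\;20P-1\right\}TP\ln d-\sqrt{128\,T\ln N}. \]
In particular, if $P\geq\frac7{80}$ or $P=0$, then
\[ \GEWA\geq\frac34TP\ln d-11.4\sqrt{T\ln\log_d32}. \]
\end{theorem}

\begin{proof}
We have $d^P\leq2$, so $n=\lfloor4P\rfloor+1$ satisfies $d^n\leq16d<32$, and thus $n\leq N$. From $1.0001\leq d<2$ we get $5\leq N<35000$, so $0<\ln N<11$ and $0<\eta<1$. Now apply Lemma \ref{lem:regret} and Theorem \ref{thm:static} to this $n$.
\qed\end{proof}

\begin{remark}
The same proof allows $\eta=1$, which lowers the regret term to $\ln N<11$ for every $T$. In that case EWA splits the initial funds equally among the $N$ static strategies, and never moves funds between them.
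\end{remark}

\begin{remark}
The pseudocode in \cite{BM} has $G_t$ in place of $G_{t-1}$. We read this as a misprint, since $r_t$ is observed only after investing. Theorem \ref{thm:main} holds under the literal reading too. Writing $X_n=e^{r_t(n)}$, Chebyshev's sum inequality gives
\[ \sum_nw_{t+1}(n)X_n=\frac{\sum_nw_t(n)X_n^{1+\eta}}{\sum_nw_t(n)X_n^{\eta}}\geq\sum_nw_t(n)X_n, \]
so using $w_{t+1}$ at step $t$ can only increase the reward.
\end{remark}


\section{Small Price Changes}\label{sec:small}
We now show that the threshold $0.0875$ cannot be lowered even to $0.0874$. The guaranteed volume is quadratic in $P$, while the loss from a falling price is linear in $P$. A narrower range makes up the difference, but no range is narrower than $n=1$.

\begin{proposition}\label{prop:counter}
Let $d=1.0001$ and $0<P\leq0.0874$, and take $N,\eta$ as in Theorem \ref{thm:main}. For arbitrarily large $T$, there is a sequence with average logarithmic price change $P$, with $d^{|\rho_t|}\leq2$ and $u_t=\frac{10}{\gamma}P^2\ln^2d\leq\frac2\gamma$, on which
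\[ \GEWA\leq0.749\,TP\ln d+o(T). \]
Hence (\ref{eq:original}) fails for large $T$. If $P\leq0.02$, the reward is even negative.
\end{proposition}

\begin{proof}
Here $\lambda<10^{-5}$, so $\frac1{1-e^{-x}}\leq\frac1x+1$ gives $F_t(n)\leq(20P/n+10^{-4})\lambda$. We also have $V_n(\rho)\leq d^{\rho/2}$. This is clear for $|\rho|>n$, and otherwise follows from $1+d^\rho\geq2d^{\rho/2}$. Our sequences will have $-1748\leq\rho_t\leq0$, so that $d^{-\rho_t/2}<1.1$ and
\begin{equation}\label{eq:upper}
r_t(n)\leq\frac{\rho_t}{2}\ln d+1.1F_t(n)\leq\frac{\rho_t}{2}\ln d+\left(\frac{22P}{n}+0.001\right)\lambda.
\end{equation}

If $P\leq0.056$, take $\rho_t=-P$ for all $t$. By (\ref{eq:upper}), every controller earns at most $(22P-0.499)\lambda$ per step, and so does every mixture of controllers. This is at most $0.733\lambda$, and is negative for $P\leq0.02$.

If $P>0.056$, let $T=20000k$. Take $\rho_t=0$ in the first $T-k$ steps and $\rho_t=-20000P$ in the last $k$ steps. In each of the last $k$ steps, $r_t(1)\leq(\rho_t+\frac12)\ln d$. Hence
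\[ G_T(1)\leq\left(20P+10^{-4}-1+\frac{1}{40000P}\right)T\lambda\leq0.749\,T\lambda. \]
It remains to show that $\GEWA\leq G_T(1)+o(T)$.

In the first $T-k$ steps, controller $1$ is strictly the best, so EWA earns no more than it does. For each $n\geq2$, the lead $G_t(1)-G_t(n)$ at $t=T-k$ is thus a positive constant times $T$. At $t=T$, Theorem \ref{thm:static} and (\ref{eq:upper}) show that the lead is at least
\[ (20P-1)T\lambda-(11P-0.499)T\lambda\geq0.003\,T\lambda. \]
The lead is affine in $t$ between these two times, so it stays above $\delta T$ for some $\delta>0$ independent of $T$ and $n$. In the last $k$ steps we therefore have $1-w_t(1)\leq Ne^{-\eta\delta T}$, which tends to $0$. The rewards $r_t(n)$ in those steps do not depend on $t$ or $T$, so EWA earns $r_t(1)+o(1)$ in each of them, uniformly in $t$.
\qed\end{proof}

The argument applies to both readings of the pseudocode. For $P=0.08$ every $\rho_t$ is an integer, so the failure persists when prices are restricted to the tick grid.


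\section{Conclusions}\label{sec:conclusions}
The reward guarantee of Bar-On and Mansour follows from a single-step estimate, Markov's inequality, and a telescoping product. This route (Theorem \ref{thm:main}) removes the upper bound on the trading volume and reduces the regret term. Since it compares only to integer controllers, it also determines, to within $10^{-4}$, the threshold on $P$ above which the guarantee holds for all admissible interval sizes.

Our analysis keeps the assumption that re-investing is free. With $\eta=1$ no funds move between controllers, which may be a convenient starting point for a model with re-balancing costs.


\end{document}
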